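# A horizon-free approximation scheme for stochastic programs with decision dependent uncertainty and few integer plans per scenario

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multistage stochastic mixed-integer linear programs in which the decisions determine when uncertain parameters are observed. The variables are bounded, the scenarios are listed explicitly, and a single scenario admits at most $L$ integer plans. We give a randomized algorithm whose running time is $L^{2^{O(1/\varepsilon)}}$ times a fixed polynomial in the input length. Its output is feasible in every scenario and costs at most the optimum plus a prescribed tolerance. The integer decisions are exactly non-anticipative. The continuous decisions, scaled to their ranges, are within root-mean-square distance $\varepsilon$ of a non-anticipative policy. The exponent does not depend on the numbers of periods, scenarios or continuous variables. With stagewise constraints and Lipschitz costs, we obtain an exactly feasible policy with an additive guarantee. Under the randomized gap exponential time hypothesis, an exponent $2^{\Omega(1/\varepsilon)}$ is necessary.

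## Nomenclature

| Symbol | Meaning |
|---|---|
| $s,\ S,\ p^s$ | Scenario, number of scenarios, probability of $s$ |
| $t,\ T$ | Stage, number of periods |
| $i,\ I$ | Source of endogenous uncertainty, number of sources |
| $j,\ d$ | Continuous decision, number of these in one scenario |
| $t(j),\ \omega_j$ | Stage and weight of decision $j$ |
| $z^s,\ x^s,\ w^s$ | Integer decisions, continuous decisions, state variables |
| $u^s$ | Non-anticipative approximation of $x^s$ |
| $\mathcal Z_s,\ L$ | Integer plans of scenario $s$, bound on their number |
| $A_t(s,z)$ | Scenarios indistinguishable from $s$ at stage $t$ under plan $z$ |
| $\varepsilon,\ \kappa$ | Tolerances on non-anticipativity and on cost |

## 1. Introduction

The size of a gas field is learned by developing it, and the yield of a new process by operating it. In such problems the scenario tree is itself an outcome of the optimization. Jonsbråten, Wets and Woodruff [17] treated this situation by implicit enumeration. Goel and Grossmann [14] gave a general model with both exogenous and endogenous uncertainty, based on conditional non-anticipativity constraints. They solved it by Lagrangean branch and bound, extending the method of Carøe and Schultz [7]. Later work removed redundant constraints [2, 5] and developed decomposition methods [15] and decision rules [25].

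A premise of scenario decomposition is that one scenario has few integer decisions, even when the whole model has very many. The worst-case bounds do not reflect this premise. The convergence argument in [7, 14] gives a bound that is exponential in the total number of variables of all scenarios. We ask whether the exponential effort can be confined to the integer decisions of *one* scenario.

The algorithms known to us leave this question open even for a fixed scenario tree. The mixed-integer dual dynamic programming method of Zhang and Sun [27] has complexity exponential in the state dimension. Algorithms for block-structured integer and mixed-integer programs require bounded block dimensions [6, 10]. Dynamic stochastic approximation [19] handles high dimension, but it needs convexity and is exponential in the horizon. Zhang and Jaillet [26] and Cetin, Chen and Goldberg [9] avoid exponential dependence on the horizon by evaluating a few gradient steps recursively. Their results concern convex programs, or relaxations that can be rounded, under exogenous uncertainty.

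We answer the question for the model of [14] with bounded variables, allowing a root-mean-square tolerance $\varepsilon$ in the non-anticipativity of the continuous decisions. Let $|P|$ be the input length. Theorem 2 gives a randomized algorithm with running time

$$L^{2^{O(1/\varepsilon)}}\,|P|^{O(1)}.$$

It assumes no independence, Markov structure, complete recourse or Lipschitz continuity. With $n$ binary variables per scenario and fixed $\varepsilon$, the exponential factor is $2^{O(n)}$, although the model has $nS$ binary variables. Theorem 3 shows that, under the randomized gap exponential time hypothesis, the exponent is optimal up to the constant in $O(1/\varepsilon)$. This holds even for the Cartesian scenario sets of [14].

The algorithm rests on a structural fact, Theorem 1. Without knowing the optimal scenario tree, one can compute a short list of plans for each scenario such that some choice from the lists is non-anticipative and nearly optimal. Dynamic programming then finds such a choice.

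Several ideas in the proof come from other settings. Guessing an optimal solution on a sample is due to Arora, Karger and Karpinski [3]; Li, Ma and Wang [20] use it for a consensus problem that resembles a two-stage program. Describing an unknown object by the corrections given to a learner appears in [1, 16], and we use the weight update of [8]. Our use of several accuracy levels follows multilevel Monte Carlo [13, 24]. The new ingredient is a short, non-anticipative encoding of conditional expectations, for all stages at once and under an unknown filtration.

Section 2 gives background, and sections 3–5 define the problem. Section 6 constructs the lists, section 7 presents the algorithm, and section 8 proves the lower bounds. Three longer proofs are placed in the appendices.

## 2. Background

If the integer decisions of all scenarios are fixed, the scenario tree is fixed and the remaining problem is convex. It can be solved by alternating single-scenario quadratic programs with conditional expectations, in the manner of progressive hedging [23]. With acceleration, $O(1/\varepsilon)$ rounds suffice for our tolerance.

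The obstacle is that a conditional expectation depends on the integer decisions in other scenarios. One could guess these decisions on a nested sample. Such a sample has size exponential in $T$, so the number of guesses is doubly exponential in $T$. For a binary scenario tree, this is exponential in a power of $S$. We will instead guess a string of signs whose length depends only on $L$ and $\varepsilon$.

We use three standard facts.

**(F1)** Let $f$ be a proper closed convex function on a Euclidean space. The minimizer $Ru$ of $f(x)+\frac12\|x-u\|^2$ is a nonexpansive function of $u$. The minimum value is convex in $u$, and its gradient $u-Ru$ is 1-Lipschitz.

**(F2)** For distributions $\pi,q$ on a finite set, with $q>0$, and any function $\psi$,
$$\ln \mathbb E_q e^{\psi}\ge \mathbb E_\pi\psi-\mathrm{KL}(\pi\|q).$$
Here KL is relative entropy. A random sign with mean $a$ has relative entropy at most $a^2$ with respect to a fair sign.

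**(F3)** Rational convex quadratic programs can be solved exactly in polynomial time [18].

## 3. Generic problem description

A finite set $\mathcal S$ of scenarios is given, with probabilities $p^s>0$. A scenario fixes exogenous parameters $\xi_1,\dots,\xi_T$ and endogenous parameters $\theta_1,\dots,\theta_I$. The value of $\xi_t$ is observed in period $t$. The value of $\theta_i$ is observed in the first period $t$ in which the binary decision $b_{i,t}$ equals one. We do not require $\mathcal S$ to be a product set.

We group the decisions into stages $0,\dots,T$. Stage $t$ contains the decisions taken after $t$ rounds of observation. In the notation of [14] these are $x_t$, $y_{t+1}$ and $b_{i,t+1}$.

The integer decisions of a scenario form its *integer plan* $z=(z_0,\dots,z_T)$. Its continuous decisions form a vector $x\in\mathbb R^d$, ordered so that $t(1)\le\dots\le t(d)$. As in [14], there may also be continuous state variables $w$, which carry no non-anticipativity constraints.

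Each scenario has a linear cost and linear constraints, which may link any of its stages. All data are rational and all variables have finite bounds. We scale $x$ so that $x\in[0,1]^d$.

## 4. Notations and definitions

Let $F_s(z,x)$ be the least cost in scenario $s$ over all feasible values of $w$, or $+\infty$ if there are none. This function is closed and convex in $x$.

Let $\mathcal Z_s$ be the set of plans $z$ for which $F_s(z,\cdot)$ is somewhere finite. We assume that $|\mathcal Z_s|\le L$, where $L\ge2$, and that $\mathcal Z_s$ can be listed in time polynomial in $L$ and $|P|$. It is enough to list a superset of size $L$, since linear programming removes the infeasible plans.

Let $A_t(s,z)$ consist of the scenarios that agree with $s$ on everything observed in periods $1,\dots,t$ under plan $z$. We use only the following properties:

- For fixed $t$ and $z$, these sets partition $\mathcal S$ and are computable in polynomial time.
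- The partition depends only on $z_0,\dots,z_{t-1}$.
- The partition is trivial for $t=0$ and is refined as $t$ increases.

A family $(z,u)=(z^s,u^s)_{s\in\mathcal S}$ is *non-anticipative* if, for all $s$ and $t$,

$$s'\in A_t(s,z^s)\quad\Longrightarrow\quad z_t^{s'}=z_t^s\ \text{ and }\ u_j^{s'}=u_j^s\ \text{ whenever } t(j)=t. \tag{1}$$

In that case $s$ and $s'$ also agree at all earlier stages, so $A_t(s',z^{s'})=A_t(s,z^s)$. The sets $A_t(s,z^s)$ therefore form nested partitions, which constitute the scenario tree selected by $z$.

Fix any rational weights $\omega_j>0$ with sum one. For a vector $v$ and a family $x=(x^s)$, put

$$|v|_\omega^2=\sum_j\omega_jv_j^2,\qquad \|x\|^2=\sum_sp^s|x^s|_\omega^2 .$$

The input length $|P|$ includes these weights and the rational tolerances $\varepsilon\in(0,1)$ and $\kappa>0$.

## 5. Model

The stochastic program is

$$(P)\qquad \phi=\min\Big\{\sum_sp^sF_s(z^s,x^s)\ :\ (z,x)\text{ is non-anticipative}\Big\}.$$

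This is model $(P1)$ of [14]. Unless stated otherwise, we assume that it is feasible.

**Definition 1.** A triple $(z,x,u)$ with $u^s\in[0,1]^d$ is *$\varepsilon$-consistent* if

1. $F_s(z^s,x^s)<\infty$ for every $s$;
2. $(z,u)$ is non-anticipative;
3. $\|x-u\|\le\varepsilon$.

Its cost is $\sum_sp^sF_s(z^s,x^s)$.

Thus the scenario constraints, the integrality conditions and the logic of observation hold exactly. Only the equalities between continuous decisions of different scenarios are relaxed, so the cost may be below $\phi$. The tolerance is an average, and individual decisions may deviate by more than $\varepsilon$. Section 8 shows that a small constant tolerance on every decision makes the problem NP-hard.

## 6. Model properties

Fix an optimal solution $(z_*,x_*)$ of $(P)$. It is used only in the analysis. Let $\mathcal F_0,\dots,\mathcal F_T$ be its nested partitions, and let $\mathcal N$ be the space of all $u$ such that $(z_*,u)$ is non-anticipative. The orthogonal projection onto $\mathcal N$ is

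$$(\Pi x)_j=\mathbb E[x_j\mid\mathcal F_{t(j)}].$$

For $\mu>0$ and $z\in\mathcal Z_s$, define

$$R_{s,z}(v)=\arg\min_x\Big\{\mu F_s(z,x)+\tfrac12|x-v|_\omega^2\Big\},\qquad (Ru)^s=R_{s,z_*^s}(u^s).$$

Starting from $u_{-1}=u_0=0$, consider the iteration

$$x_k=R\big(u_{k-1}+\gamma_k(u_{k-1}-u_{k-2})\big),\qquad u_k=\Pi x_k,\qquad \gamma_k=\frac{\max\{k-2,0\}}{k+1}. \tag{2}$$

All entries of $x_k$ and $u_k$ lie in $[0,1]$. From the variable bounds, compute a number $B\ge\kappa$ that bounds the range of the objective. Set

$$m=\lceil18/\varepsilon\rceil,\qquad \Delta=\varepsilon^2/40,\qquad \mathcal M=\{2^n\Delta/B:\ n=0,\dots,\lceil\log_2(B/\kappa)\rceil\}.$$

**Proposition 1.** *There is $\mu\in\mathcal M$ such that every $u\in\mathcal N$ with $\|u-u_m\|\le\varepsilon/9$ satisfies*
$$\|Ru-u\|^2\le\varepsilon^2/2,\qquad \sum_sp^sF_s\big(z_*^s,(Ru)^s\big)\le\phi+\kappa .$$

*Proof.* See Appendix A. □

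We cannot run (2), because $R$ and $\Pi$ depend on $z_*$. We instead build tables that contain approximations of its iterates.

**Blocks.** Divide $[0,1]$, from left to right, into intervals $E_1,\dots,E_d$ of lengths $\omega_1,\dots,\omega_d$. Also divide it into $K$ equal intervals $C_1,\dots,C_K$. A *block of length $K$* is a sequence of independent random indices $j_1,\dots,j_K$ with

$$\Pr(j_n=j)=K\,|E_j\cap C_n|. \tag{3}$$

Necessarily $j_1\le\dots\le j_K$. Different blocks are drawn independently.

**Codebooks.** A *codebook* $G$ *reads* a set of blocks. It is a table containing a vector $G(s,z,\sigma)\in\mathbb R^d$ for every scenario $s$, every $z\in\mathcal Z_s$, and every assignment $\sigma$ of signs to the positions of those blocks. Codebooks are computed from the data and the drawn indices, without knowledge of $z_*$.

**Reference signs.** For the analysis, each block receives random *reference signs* $\sigma^s_1,\dots,\sigma^s_K$ in every scenario. They may depend on $z_*$, on the indices of this and earlier blocks, and on random numbers private to this block. Given all indices, the reference signs of different blocks are thus independent.

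The *information* of a block is

$$J=\mathbb E\sum_sp^s\,\mathrm{KL}\big(\text{law of }(\sigma_1^s,\dots,\sigma_K^s)\text{ given the indices}\ \big\|\ \text{uniform}\big).$$

Put $h=\lceil\ln L\rceil$. For a codebook $G$, let $\operatorname{info}(G)$ be $h$ plus the total information of the blocks it reads. Let $G^\circ$ be the random family $s\mapsto G(s,z_*^s,\sigma^s)$, and let $\bar G$ be its conditional mean given the indices. For any random family $Y$, write $\operatorname{rms}(Y)=(\mathbb E\|Y\|^2)^{1/2}$.

**Proposition 2.** *Let $G$ be a codebook with entries in $[-1,1]$. Let $H,\rho>0$ and $\delta\in(0,1]$ be rational numbers such that $K=16H/(\delta^4\rho^2)$ is an integer. One can compute a codebook $V$ that reads only one new block, of length $K$, in time polynomial in $2^K$ and the length of the data, including the table $G$.*

*If $\operatorname{info}(G)\le H$ and $\operatorname{rms}(G^\circ)\le\rho$, the new block has reference signs for which*

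*(a) $V^\circ\in\mathcal N$ always;*

*(b) $\operatorname{rms}(V^\circ-\Pi\bar G)\le\delta\rho$;*

*(c) its information is at most $4H/\delta^2$.*

*Proof.* See Appendix B. □

The bound in (c) depends on the relative error $\delta$ and not on the scale $\rho$. Applying it to small differences lets the information grow by only a constant factor in each round of (2).

**Theorem 1.** *For each $\mu\in\mathcal M$, a randomized algorithm computes, in time $L^{2^{O(1/\varepsilon)}}|P|^{O(1)}$, lists $\mathcal L_s\subseteq\mathcal Z_s\times[0,1]^d$ of size $L^{2^{O(1/\varepsilon)}}$ with the following property. With probability at least $3/4$, there is $u\in\mathcal N$ such that*
$$\|u-u_m\|\le\varepsilon/9\qquad\text{and}\qquad(z_*^s,u^s)\in\mathcal L_s\ \text{ for all }s.$$

*Proof.* Put $a_0=\lceil\log_2(18/\varepsilon)\rceil$ and $H_{k,a}=2^{30k+5a}h$. For $0\le k\le m$ and $0\le a\le a_0+4(m-k)$, we construct codebooks $U_{k,a}$ with entries in $[0,1]$ such that

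$$U_{k,a}^\circ\in\mathcal N,\qquad \operatorname{rms}(U_{k,a}^\circ-u_k)\le2^{-a},\qquad \operatorname{info}(U_{k,a})\le H_{k,a}. \tag{4}$$

Let $U_{-1,a}$ and $U_{0,a}$ be zero and read no blocks. Now take $k\ge1$, and assume that the earlier codebooks have been built.

*Scenario subproblems.* For $0\le\ell\le a_0+4(m-k)+2$, define, at each argument $(s,z,\sigma)$,

$$X_{k,\ell}=R_{s,z}\big(U_{k-1,\ell+2}+\gamma_k(U_{k-1,\ell+2}-U_{k-2,\ell+2})\big).$$

Since $0\le\gamma_k\le1$, (F1) and (4) give

$$\operatorname{rms}(X_{k,\ell}^\circ-x_k)\le3\cdot2^{-\ell-2}\le2^{-\ell}. \tag{5}$$

Put $X_{k,-1}=0$ and $G_{k,\ell}=X_{k,\ell}-X_{k,\ell-1}$. This codebook has entries in $[-1,1]$ and reads the blocks of at most four earlier codebooks $U$. Hence

$$\operatorname{rms}(G_{k,\ell}^\circ)\le2^{2-\ell},\qquad \operatorname{info}(G_{k,\ell})\le4H_{k-1,\ell+2}.$$

*Projection.* Fix $a$. For each $\ell=0,\dots,a+2$, write $\nu=a+2-\ell$ and apply Proposition 2 to $G_{k,\ell}$ with

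$$H=4H_{k-1,\ell+2},\qquad\rho=2^{2-\ell},\qquad\delta=4^{-\nu-1}.$$

The resulting $K$ is an integer. Add the $a+3$ codebooks obtained, clip each entry to $[0,1]$, and round it down to a multiple of $2^{-a-2}$. Call the result $U_{k,a}$. These operations act entry by entry, so $U_{k,a}^\circ\in\mathcal N$.

*Error.* The term with index $\ell$ has error at most $\delta\rho=2^{-a-2-\nu}$. These errors sum to at most $2^{-a-1}$. The means telescope:
$$\sum_{\ell=0}^{a+2}\Pi\bar G_{k,\ell}=\Pi\bar X_{k,a+2}.$$
By (5) and Jensen's inequality, this sum is within $2^{-a-2}$ of $u_k=\Pi x_k$ in rms. Clipping does not increase the distance to $u_k$, and rounding adds at most $2^{-a-2}$. The total error is at most $2^{-a}$.

*Information.* The codebook $U_{k,a}$ reads only its $a+3$ new blocks. The block with index $\ell$ has information at most

$$\frac{4H}{\delta^2}=16\cdot2^{30(k-1)+5(a+4-\nu)}\,h\cdot2^{4\nu+4}=2^{-2-\nu}H_{k,a}.$$

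Thus $\operatorname{info}(U_{k,a})\le h+H_{k,a}/2\le H_{k,a}$. This proves (4).

*The lists.* Let $\mathcal L_s$ consist of all pairs $(z,U_{m,a_0}(s,z,\sigma))$. By (4) and Markov's inequality, $\|U_{m,a_0}^\circ-u_m\|\le\varepsilon/9$ with probability at least $3/4$ over the indices and reference signs. Therefore, with at least this probability over the indices, some choice of signs gives the required $u$.

*Running time.* The indices $k,a,\ell$ are all $O(1/\varepsilon)$. There are $O(\varepsilon^{-3})$ blocks, each of length $2^{O(1/\varepsilon)}h$. Every table therefore has $L^{2^{O(1/\varepsilon)}}$ vectors per scenario. Because of the rounding, the entries of each $U$ have $O(1/\varepsilon)$ bits, so encoding lengths do not accumulate between rounds. The time bound follows from (F3) and Proposition 2. □

## 7. Approximation algorithm

Once the lists are known, the choice of a scenario tree is a finite problem.

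**Proposition 3.** *Suppose that each entry of each list $\mathcal L_s$ has a rational cost and a nonnegative integer load. In time polynomial in $|P|$ and the length of the lists, one can find a cheapest selection of one entry per scenario that satisfies (1) and has total load at most $2S$, or decide that none exists.*

*Proof.* Put $A_{T+1}(s,z)=\{s\}$. A *node* is a triple $(t,A,\pi)$ obtained from some entry $(z,u)\in\mathcal L_s$, where $A=A_t(s,z)$ and $\pi$ is the part of $(z,u)$ before stage $t$. Each entry gives $T+2$ nodes.

For each node and each $\beta\in\{0,\dots,2S\}$, compute the least cost of a selection for the scenarios in $A$ that extends $\pi$, satisfies (1) from stage $t$ onward, and has load at most $\beta$. For $t=T+1$, this value is read from a single list.

For $t\le T$, all scenarios in $A$ must take the same stage-$t$ decisions. Try every value of these decisions that occurs in the lists. It determines the partition of $A$ into sets $A_{t+1}$. No later constraint links two different parts, so their values can be combined one at a time by the knapsack recursion over $\beta$. A part without a corresponding node has value $+\infty$. The answer is the value at $t=0$ and $\beta=2S$. □

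The algorithm is as follows.

**Step 1** *Initialization:* List the sets $\mathcal Z_s$. Carry out steps 2–4 for each $\mu\in\mathcal M$.

**Step 2** *List generation:* Compute the lists $\mathcal L_s$ of Theorem 1.

**Step 3** *Evaluation:* For each $(z,u)\in\mathcal L_s$, compute $x=R_{s,z}(u)$. Give the entry the cost $p^sF_s(z,x)$ and the load $\lceil 2Sp^s|x-u|_\omega^2/\varepsilon^2\rceil$.

**Step 4** *Selection:* Apply Proposition 3.

**Step 5** *Termination:* Return the cheapest triple $(z,x,u)$ found.

**Theorem 2.** *Let $(P)$ be feasible, with bounded variables, explicitly listed scenarios, and at most $L$ listable integer plans per scenario. In time $L^{2^{O(1/\varepsilon)}}|P|^{O(1)}$, and with probability at least $2/3$, the algorithm returns an $\varepsilon$-consistent triple of cost at most $\phi+\kappa$. All implied constants are absolute.*

*Proof.* A total load of at most $2S$ implies $\|x-u\|\le\varepsilon$. Hence every returned triple is $\varepsilon$-consistent.

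Take the value of $\mu$ from Proposition 1. It does not depend on the random choices. With probability at least $3/4$, the lists contain a selection $(z_*,u)$ as in Theorem 1. By Proposition 1, its cost is at most $\phi+\kappa$, and its load is at most $2S\cdot\frac12+S=2S$. Step 4 finds a selection that is no more expensive.

The time bound follows from Theorem 1, Proposition 3 and $|\mathcal M|\le|P|^{O(1)}$. The margin between $3/4$ and $2/3$ allows (3) to be sampled approximately with fair coins. □

**Corollary 1.** *Suppose in addition that, for all $s$ and $z\in\mathcal Z_s$:*

1. *the domain of $F_s(z,\cdot)$ is a product of polytopes, one for each stage;*
2. *the polytope of stage $t$ is determined by $z_0,\dots,z_t$ and $A_t(s,z)$;*
3. *$F_s(z,\cdot)$ is $\Lambda$-Lipschitz on its domain with respect to $|\cdot|_\omega$.*

*Then, with the same running time and success probability, one obtains a feasible solution of $(P)$ of cost at most $\phi+\Lambda\varepsilon+\kappa$.*

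*Proof.* Project $u^s$ onto the domain of $F_s(z^s,\cdot)$. The projection acts stage by stage, so it preserves (1). It fixes $x^s$ and is nonexpansive. The cost therefore rises by at most $\Lambda\sum_sp^s|x^s-u^s|_\omega\le\Lambda\varepsilon$. □

We add three remarks on the scope of these results.

1. Suppose that the $b_{i,t}$ are the only integer variables and each source is invested in at most once. Then we may take $L=(T+1)^I$. For fixed $\varepsilon$ and $I$, the algorithm is polynomial for every horizon and every exogenous tree.

2. Suppose further that the scenario set is Cartesian, with at least two values per source. Then $L\le S^{\log_2(T+1)}$. For fixed $\varepsilon$ and any number of sources, the algorithm is quasi-polynomial. It is polynomial if $T$ is also fixed.

3. Only the properties of $A_t$ listed in section 4 were used. The results therefore cover ordinary multistage mixed-integer programs, as well as delayed or gradual observation triggered by integer decisions. Integer state variables can be placed in an extra last stage at which the scenario is known, and counted in $L$.

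## 8. Lower bounds

We use two hypotheses, both for randomized algorithms.

The *exponential time hypothesis* (ETH) says that, for some $\lambda>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{\lambda N})$.

For constants $\gamma,q>0$, consider 3-CNF formulas on $N$ variables in which each variable occurs at most $q$ times. The *gap problem* is to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma N$ clauses. It is NP-hard for suitable $\gamma$ and $q=5$ [12]. *Gap-ETH* [11, 21], in its bounded-occurrence form, says that for some $\gamma,q,\lambda>0$ it cannot be solved in time $O(2^{\lambda N})$.

### 8.1. Construction

Take such a formula with $N=I2^c$ variables, indexed by pairs $(i,v)$ with $1\le i\le I$ and $v\in\{0,1\}^c$. Let $T=c+1$. The parameters $\xi_1,\dots,\xi_c$ and $\theta_1,\dots,\theta_I$ are independent fair bits.

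Stage $t\le c$ has continuous decisions $x_{t,i,v}$ for $v\in\{0,1\}^{c-t}$. The stage-0 decisions must satisfy the usual linear inequality for each clause: the values of its literals sum to at least one. Each exogenous bit selects half of the current decisions to be copied:

$$x_{t,i,v}=x_{t-1,i,(\xi_t,v)}\qquad(1\le t\le c). \tag{6}$$

Write $a_i$ for the one decision with index $i$ that remains at stage $c$.

Source $i$ can be observed only in the last period, through a stage-$c$ decision $b_i\in\{0,1\}$. Stage $c+1$ contains a guess $g_i\in[0,1]$. The state variables $w_i\in[0,1]$ satisfy

$$w_i\ge|g_i-\theta_i|-\tfrac12(1-a_i),$$

and the cost is $\frac1I\sum_i(4w_i+b_i-a_i)$. Each stage has total weight $1/(c+2)$, shared equally among its continuous decisions. Thus $S=2^{I+c}$ and $L=2^I$.

If the formula is satisfiable, cost zero is attainable. Start from a satisfying assignment and take $b_i=a_i$. Guess $g_i=\theta_i$ when $a_i=1$, and $g_i=1/2$ otherwise. The next proposition gives a converse.

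**Proposition 4.** *Let $(z,x,u)$ satisfy conditions 1 and 2 of Definition 1 for this instance, and let $C$ be its cost. Then some assignment violates at most*
$$qN\Big(C+8(c+2)\sum_{s,j}p^s\omega_j|x_j^s-u_j^s|\Big)$$
*clauses.*

*Proof.* See Appendix C. □

### 8.2. Optimality of the exponent

**Theorem 3.** *Consider the task of Theorem 2, restricted to Cartesian scenario sets whose only integer variables are observation decisions.*

*(a) Under randomized Gap-ETH there are constants $\kappa,\alpha,\varepsilon_0>0$ such that, for every fixed $\varepsilon\le\varepsilon_0$, no algorithm performs the task in time $O\big((L|P|)^{2^{\alpha/\varepsilon}}\big)$.*

*(b) Under randomized ETH there is a constant $\kappa>0$ such that no algorithm performs the task in time $|P|^{2^{o(1/\varepsilon)}}$, even with one source and $L=2$.*

*Proof.* We will pad formulas with unused variables, at most doubling their number. Put $\gamma_0=\gamma/(2q)$ and $\kappa=\gamma_0/4$, and suppose that

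$$\varepsilon\le\frac{\gamma_0}{16(c+2)}. \tag{7}$$

For an $\varepsilon$-consistent triple, the sum in Proposition 4 is at most $\varepsilon$. If its cost is at most $\kappa$, some assignment therefore violates at most $\frac38\gamma N$ clauses, where $N$ counts the padded variables. This is impossible for a negative instance of the gap problem. For a satisfiable formula, the algorithm returns such a triple with probability at least $2/3$. Its output can be checked in polynomial time, so running it for its allotted time solves the gap problem.

For (a), take $c=\lfloor\gamma_0/(16\varepsilon)\rfloor-2$. For a formula on $N_0\ge2^c$ variables, take $I=\lceil N_0/2^c\rceil$. With $\varepsilon$ fixed and $N_0$ large,
$$L|P|\le2^{2I}N_0^{O(1)}\le2^{3N_0/2^c}.$$
Put $\alpha=\gamma_0/32$. For small enough $\varepsilon$ we have $3\cdot2^{\alpha/\varepsilon-c}<\lambda$. The stated running time, together with the construction and the check, then contradicts Gap-ETH.

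For (b), reduce 3-SAT on $n$ variables to the gap problem on $N_0=n^{O(1)}$ variables. Take $I=1$ and $c=\lceil\log_2N_0\rceil$, and choose $\varepsilon$ satisfying (7) with $1/\varepsilon=\Theta(c)$. Then $|P|=n^{O(1)}$ and $2^{o(1/\varepsilon)}=n^{o(1)}$. The total time is $2^{n^{o(1)}}$, contradicting ETH. □

Two variants follow from the same construction.

1. The lower bounds also apply to the task of Corollary 1. Make $x$ a vector of state variables, let $u$ be the decisions, and add $8(c+2)\sum_j\omega_j|x_j-u_j|$ to the cost. Then $\Lambda=8(c+2)$, and Proposition 4 gives the same gap.

2. The average tolerance cannot be replaced by a tolerance on every decision. Take one source, and let a single exogenous parameter choose the copied variable among all $N$. Then $T=2$ and $L=2$. If $|x_j^s-u_j^s|\le\varepsilon$ for all $s,j$, the copying step loses at most $2\varepsilon$, and the argument of Appendix C gives at most $qN(C+8\varepsilon)$ violated clauses. That version of the task is NP-hard for small constants $\varepsilon$ and $\kappa$.

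## 9. Conclusions

For bounded models with explicitly listed scenarios, a fixed root-mean-square tolerance on continuous non-anticipativity confines the exponential effort to the integer decisions of one scenario. The horizon, the continuous dimension and the choice among scenario trees contribute only polynomial factors. Under randomized Gap-ETH, the best exponent is $2^{\Theta(1/\varepsilon)}$.

These are complexity results. The constants are far too large for direct implementation, and the algorithm still enumerates the scenarios. Exact feasibility is guaranteed only under the assumptions of Corollary 1. Whether useful lists can be generated on demand in a practical decomposition method remains open.

## A. Proof of Proposition 1

Put $f(x)=\sum_sp^sF_s(z_*^s,x^s)-\phi$, and define

$$\Phi_\mu(u)=\min_x\Big\{\mu f(x)+\tfrac12\|x-u\|^2\Big\},\qquad g(\mu)=-\min_{u\in\mathcal N}\Phi_\mu(u).$$

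The minima exist because $f$ is closed and has compact domain.

*Choice of $\mu$.* Since $x_*\in\mathcal N$, $f(x_*)=0$ and $f\ge-B$, we have $0\le g(\mu)\le\mu B$. Take an optimal pair $(x,u)$ for the parameter $2\mu$, and average it with $(x_*,x_*)$. For the parameter $\mu$, the averaged pair has value at most
$$\tfrac12\mu f(x)+\tfrac18\|x-u\|^2=-\tfrac14g(2\mu).$$
Hence $g(2\mu)\le4g(\mu)$.

Let $\mu$ be the first member of $\mathcal M$ with $g(\mu)\ge\Delta$, or the last member if there is none. The first member has $g\le\Delta$, and the last is at least $\Delta/\kappa$. In either case,

$$g(\mu)\le4\Delta,\qquad \Delta-g(\mu)\le\mu\kappa. \tag{8}$$

Write $\Phi=\Phi_\mu$.

*Near-minimizers.* Suppose that $u\in\mathcal N$ satisfies $\Phi(u)\le-g(\mu)+\Delta$. With $x=Ru$ and $r=\|x-u\|$, we have

$$\mu f(x)+\tfrac12r^2\le-g(\mu)+\Delta,\qquad 2\mu f(x)+\tfrac12r^2\ge-g(2\mu)\ge-4g(\mu).$$

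The first inequality and (8) give $f(x)\le\kappa$. Twice the first minus the second gives
$$r^2\le4g(\mu)+4\Delta\le20\Delta=\varepsilon^2/2.$$
It remains to prove $\Phi(u)\le-g(\mu)+\Delta$ for the points $u$ in the proposition.

*Convergence.* By (F1), the restriction of $\Phi$ to $\mathcal N$ has the 1-Lipschitz gradient $\nabla\Phi(u)=u-\Pi Ru$. Thus (2) is Nesterov's accelerated gradient method [22]. We recall the argument of [4].

Let $\hat u$ minimize $\Phi$ on $\mathcal N$. Since $\hat u=\Pi R\hat u$, we have $\|\hat u\|\le1$. Let $y_k$ be the argument of $R$ in (2). Smoothness and convexity give, for $v\in\mathcal N$,
$$\Phi(u_k)\le\Phi(v)+\tfrac12\|y_k-v\|^2-\tfrac12\|u_k-v\|^2.$$
Set
$$\tau_k=\tfrac{k+1}2,\qquad \Gamma_k=\Phi(u_k)-\Phi(\hat u),\qquad r_k=\tau_ku_k-(\tau_k-1)u_{k-1}-\hat u.$$
For $v=(1-1/\tau_k)u_{k-1}+\hat u/\tau_k$, we have $\tau_k(y_k-v)=r_{k-1}$ and $\tau_k(u_k-v)=r_k$. Therefore
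$$\tau_k^2\Gamma_k+\tfrac12\|r_k\|^2\le\tau_k(\tau_k-1)\Gamma_{k-1}+\tfrac12\|r_{k-1}\|^2.$$
Since $\tau_1=1$, $r_0=-\hat u$ and $\tau_k(\tau_k-1)\le\tau_{k-1}^2$, it follows that $\Gamma_m\le2/(m+1)^2$.

Smoothness also gives $\|\nabla\Phi(u_m)\|^2\le2\Gamma_m$. For $u\in\mathcal N$ with $\|u-u_m\|\le\varepsilon/9$, we conclude that

$$\Phi(u)-\Phi(\hat u)\le\Gamma_m+\sqrt{2\Gamma_m}\,\|u-u_m\|+\tfrac12\|u-u_m\|^2\le2\Gamma_m+\|u-u_m\|^2\le\frac{2\varepsilon^2}{81}\le\Delta.\qquad\square$$

## B. Proof of Proposition 2

*Construction.* Put $\eta=\delta^2/4$, so that $H=\eta^2K\rho^2$. Draw the new block $j_1,\dots,j_K$.

A *row* $r$ of scenario $s$ consists of a plan in $\mathcal Z_s$ and an assignment of signs to the blocks read by $G$. For $\sigma\in\{-1,1\}^K$, define distributions on rows, and their means, by

$$q_n(r\mid s,\sigma)\ \propto\ \prod_{n'<n}\big(1+\eta\sigma_{n'}G_{j_{n'}}(s,r)\big),\qquad Y_n(s,\sigma)=\sum_rq_n(r\mid s,\sigma)\,G(s,r).$$

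Thus $q_1$ is uniform, and $Y_n$ uses only the first $n-1$ indices and signs of the new block. With $A=A_{t(j)}(s,z)$, set

$$V_j(s,z,\sigma)=\sum_{n=1}^K\frac{|E_j\cap C_n|}{\omega_j}\cdot\frac{\sum_{s'\in A}p^{s'}Y_{n,j}(s',\sigma)}{\sum_{s'\in A}p^{s'}}. \tag{9}$$

These formulas do not involve $z_*$ and can be evaluated in the stated time.

*Reference signs.* Suppose that the first $n-1$ reference signs have been defined in all scenarios. Let $Y_n^\circ$ be the family $s\mapsto Y_n(s,\sigma^s)$, and put

$$e_n=\Pi(\bar G-Y_n^\circ).$$

Its entries lie in $[-2,2]$. Draw a fresh uniform number $\zeta_n\in[0,1]$, common to all scenarios. Set $\sigma_n^s=1$ if $\zeta_n\le\frac12+\frac14e^s_{n,j_n}$, and $\sigma_n^s=-1$ otherwise. Then $\sigma_n^s$ is constant on the cells of $\mathcal F_{t(j_n)}$, and its mean over $\zeta_n$ is $e^s_{n,j_n}/2$. Define

$$Q=\sum_{n=1}^K\mathbb E\sum_sp^s\big(e^s_{n,j_n}\big)^2.$$

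*Proof of (a).* Suppose that $|E_j\cap C_n|>0$. For $n'<n$ we have $j_{n'}\le j$, and hence $t(j_{n'})\le t(j)$. All scenarios in one cell of $\mathcal F_{t(j)}$ therefore share their first $n-1$ reference signs. So, when (9) is evaluated at $(s,z_*^s,\sigma^s)$, we may replace $Y_{n,j}(s',\sigma^s)$ by $Y_{n,j}(s',\sigma^{s'})$. This gives

$$V_j^\circ=\sum_n\frac{|E_j\cap C_n|}{\omega_j}\,(\Pi Y_n^\circ)_j, \tag{10}$$

which proves (a).

*Reduction of (b) and (c) to a bound on $Q$.* The coefficients in (10) sum to one, and $e_n$ is independent of $j_n$. Convexity and (3) give

$$\operatorname{rms}(V^\circ-\Pi\bar G)^2\le\sum_{n,j}|E_j\cap C_n|\ \mathbb E\sum_sp^s(e^s_{n,j})^2=\frac QK. \tag{11}$$

The argument for (a) also shows that, given the indices, $e^s_{n,j_n}$ is a function of $s$ and $\sigma_1^s,\dots,\sigma_{n-1}^s$ alone. The chain rule for relative entropy and (F2) yield

$$J\le Q/4. \tag{12}$$

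*The bound on $Q$.* Fix the indices and a scenario $s$. Let $\pi_s$ be the law of the row formed by $z_*^s$ and the reference signs of the blocks read by $G$. Under $\pi_s$, the mean of $G(s,r)$ is $\bar G^s$. Since the blocks have conditionally independent reference signs,

$$\mathbb E\sum_sp^s\,\mathrm{KL}(\pi_s\|q_1)\le\operatorname{info}(G)\le H. \tag{13}$$

For any string $\sigma$, let
$$W=\mathbb E_{r\sim q_1}\prod_{n=1}^K\big(1+\eta\sigma_nG_{j_n}(s,r)\big).$$
Successive normalization gives $W=\prod_n\big(1+\eta\sigma_nY_{n,j_n}(s,\sigma)\big)$. Hence
$$\ln W\le\eta\sum_n\sigma_nY_{n,j_n}(s,\sigma).$$
On the other hand, (F2) and the inequality $\ln(1+y)\ge y-y^2$, valid for $|y|\le1/2$, give
$$\ln W\ge\eta\sum_n\sigma_n\bar G^s_{j_n}-\eta^2\sum_n\mathbb E_{r\sim\pi_s}G_{j_n}(s,r)^2-\mathrm{KL}(\pi_s\|q_1).$$
Combining the two bounds, we obtain, for every $\sigma$,

$$\sum_n\sigma_n\big(\bar G^s_{j_n}-Y_{n,j_n}(s,\sigma)\big)\le\frac{\mathrm{KL}(\pi_s\|q_1)}\eta+\eta\sum_n\mathbb E_{r\sim\pi_s}G_{j_n}(s,r)^2. \tag{14}$$

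Insert $\sigma=\sigma^s$, and average over the scenarios and all random choices. Since $\sigma_n^s$ is constant on the cells of $\mathcal F_{t(j_n)}$, the difference in the $n$th term on the left may be replaced by its cell average $e^s_{n,j_n}$. Averaging over $\zeta_n$ then shows that the left side has mean $Q/2$.

The new indices are independent of $G$ and $\pi_s$, and (3) gives $\sum_n\Pr(j_n=j)=K\omega_j$. The last sum in (14) therefore has mean $K\operatorname{rms}(G^\circ)^2\le K\rho^2$. With (13),

$$\frac Q2\le\frac H\eta+\eta K\rho^2=2\eta K\rho^2.$$

Thus $Q\le\delta^2\rho^2K=16H/\delta^2$. Statements (b) and (c) follow from (11) and (12). □

## C. Proof of Proposition 4

Let $D_t$ be the mean of $|x_j^s-u_j^s|$ over the scenarios and the continuous decisions of stage $t$. Put
$$D=\sum_tD_t=(c+2)\sum_{s,j}p^s\omega_j|x_j^s-u_j^s|.$$
Choose a random scenario and an independent uniform index $i$. For $0\le t\le c$, define
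$$Y_t=u_{t,i,(\xi_{t+1},\dots,\xi_c)}.$$

*Copying.* By (6), for $1\le t\le c$,
$$|u_{t,i,v}-u_{t-1,i,(\xi_t,v)}|\le|u_{t,i,v}-x_{t,i,v}|+|u_{t-1,i,(\xi_t,v)}-x_{t-1,i,(\xi_t,v)}|.$$
Average over the scenario, $i$, and an independent uniform $v$. The last term ranges over half of the decisions of stage $t-1$, so the right side has mean at most $D_t+2D_{t-1}$.

By non-anticipativity, the left side depends on the scenario only through $\xi_1,\dots,\xi_t$. Its mean is therefore unchanged if $v$ is replaced by $(\xi_{t+1},\dots,\xi_c)$. Hence $\mathbb E|Y_t-Y_{t-1}|\le D_t+2D_{t-1}$, and summation gives

$$\mathbb E|Y_c-Y_0|\le3D. \tag{15}$$

*Observation.* The term $4w_i+b_i-a_i$ is at least $\chi(a_i,g_i,b_i,\theta_i)$, where
$$\chi(a,g,b,\theta)=4\max\Big\{0,\ |g-\theta|-\tfrac12(1-a)\Big\}+b-a.$$
This function is 1-Lipschitz in $a$ and 4-Lipschitz in $g$. Let $\tilde g_i$ be the entry of $u$ corresponding to $g_i$. Then
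$$C\ge\mathbb E\,\chi(Y_c,\tilde g_i,b_i,\theta_i)-4D.$$

Condition on $i$ and $\xi$, which fixes $Y_c$ and $b_i$. If $b_i=1$, then $\chi\ge1-Y_c$. If $b_i=0$, then $\tilde g_i$ is independent of $\theta_i$, so $\mathbb E|\tilde g_i-\theta_i|=1/2$. In this case the conditional mean of $\chi$ is at least $2Y_c-Y_c=Y_c$. Together with (15), this proves

$$\mathbb E\min\{Y_0,1-Y_0\}\le C+7D. \tag{16}$$

*Rounding.* The stage-0 part of $u$ is common to all scenarios. Round it to a nearest 0–1 vector $\beta$. By (16), the mean rounding error is at most $C+7D$. In some scenario $s$, the mean stage-0 difference between $x$ and $u$ is at most $D_0\le D$. For this scenario,
$$\sum_{i,v}|x^s_{0,i,v}-\beta_{i,v}|\le N(C+8D).$$

The vector $x^s$ satisfies every clause inequality. For each clause violated by $\beta$, the differences on its literals therefore sum to at least one. Each variable occurs at most $q$ times, so $\beta$ violates at most $qN(C+8D)$ clauses. □
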